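\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}

\title{When Does a Bias Correction Exist?\\ Rates for Estimating Parameters in
Sparsely Sampled\\ Polynomial Differential Equations Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bias-corrected least squares estimates the parameters of an ordinary differential
equation from densely sampled data. We ask whether a correction exists when $N$
replicates with unknown initial states are observed at a fixed finite set of times,
with Gaussian errors of known variance. For a one-compartment polynomial model whose
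roots are real and distinct, observed between two of them, the answer is arithmetic.
An exactly unbiased estimating function exists, and parameters can be resolved at
distance $N^{-1/2}$, if and only if the growth rates at the equilibria are rational
multiples of one another. For almost every such cubic the optimal rate is
$N^{-1/2}\exp\{(\log N)^{1/3+o(1)}\}$. In each degree at least three the rate is
$N^{-1/2+o(1)}$ almost everywhere, yet no polynomial rate holds uniformly on any open
set of parameters. One estimator attains all the upper bounds. It also attains
$N^{-1/2+o(1)}$, locally uniformly, for polynomial systems of any dimension whose
leading part has no nonzero complex root, given informative initial states and about
$\log\log N$ closely spaced times per replicate.
\end{abstract}

\section{Introduction}

Ordinary differential equations (ODEs) are the usual description of growth, drug
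elimination and competition between species. Their parameters must be estimated from
noisy measurements of the states. In many experiments the number of colonies, patients
or plots is large, but each is measured only a few times and each starts from its own
unknown state. Nonlinear least squares, with one initial state fitted per replicate,
is then exposed to the incidental parameter bias of Neyman and Scott \cite{NS}.

Direct methods regress the data on approximate integrals of the terms in the equation
\cite{HJB}. They are biased when a nonlinear term $h$ is evaluated at noisy data.
Holte \cite{Holte} replaced $h$ by a function $h^\star$ with $Eh^\star(Y)=h(EY)$ and
obtained a consistent method, bias-corrected least squares (BCLS). Parametric rates
are known for direct methods based on smoothing \cite{DK,GK}, and Kuang and Lin
\cite{KL} study a bias correction for regression on numerical derivatives. In all of
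this work the gaps between observation times tend to zero.

Holte states that a correction always exists, and names sparse sampling as a remaining
source of bias. The general formulas given there for $h^\star$ involve the unknown
mean, so they need not define a statistic. With Gaussian errors, a correction of finite
variance can exist only if $h$ is an entire function \cite{Stef}. Each term of a
polynomial model passes this test, but at fixed times the error of integration must be
corrected as well. The real question is whether \emph{any} nontrivial function of one
replicate's data has mean zero for all initial states, and what can be achieved when
none does.

With two observation times, this is a nonlinear errors-in-variables regression whose
regression function is the flow map. The closest results are those of Taupin
\cite{Tau} and Butucea and Taupin \cite{BT}, who do not need to know the law of the
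error in the response. For Gaussian errors they obtain the parametric rate for special
functions, such as polynomials, exponentials and rational functions. For a general
function analytic in a strip their rate is $\exp(-c\sqrt{\log N})$. Butucea and Taupin
ask whether the parametric rate is always attainable. In panel data, exactly unbiased
estimating functions are the subject of functional differencing \cite{Bon}, and
Chamberlain \cite{Cham} showed that in binary panels the parametric rate is special to
the logit. Approximate corrections are studied in \cite{BJW,DW}. A correction of fixed
order in \cite{BJW} needs the number of periods to grow like a power of $N$.

In this paper we settle the existence question for one-compartment polynomial models
with distinct real roots, for every fixed design with at least two times. For almost
every cubic we find the optimal rate, including the exponent in its subpolynomial
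factor. The lower bounds answer the question of Butucea and Taupin in the negative for
these analytic regression functions. We then show, for a generic class of polynomial
systems, that the failure of uniform polynomial rates is cured by about $\log\log N$
closely spaced times.

Our estimator is a version of the denoised method of moments \cite{WY}. The lower
bounds use the duality between moment matching and approximation \cite{LNS} and a
$\chi^2$ bound as in \cite{WY}. The upper bounds use H\"ormander's estimate \cite{Hor}
with singular weights, in the manner of Bombieri \cite{Bom}. The behavior of
polynomial flows in complex time is classical; see \cite{BD}. Diophantine conditions
are known to govern deconvolution with a known boxcar kernel \cite{JR} and polynomial
inequalities on exponential curves \cite{CP}. Here the condition falls on the unknown
parameter itself. Two examples follow the statement of the results, and all proofs are
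in the appendix.

\section{Bias-Corrected Least Squares for Sparse Samples}

\subsection{Mathematical and Statistical Model}

There are $N$ replicates and $m\ge2$ times $0=t_1<\dots<t_m$. We write
$\Phi_\beta(\xi)=(x(t_1),\dots,x(t_m))$ for the solution with parameter $\beta$ and
initial state $\xi$.

\begin{itemize}
\item[(A.1)] Mean structure.
\begin{itemize}
\item $dx/dt=f_\beta(x)=\sum_{k=0}^q\beta_kx^k$, where $q\ge2$ and $\beta$ lies in a
closed ball $\Theta\subset\R^{q+1}$ of positive radius.
\item Every $f_\beta$ has degree $q$ and distinct real roots $a_1,\dots,a_q$.
\item Initial states lie in a compact interval $\X$ of positive length. Up to time
$t_m$ all solutions stay in a compact interval $I$, which lies strictly between two
consecutive roots of every $f_\beta$.
\end{itemize}
\item[(A.2)] Errors. We observe $Y_l=\Phi_\beta(\xi_l)+\epsilon_l$, $l=1,\dots,N$. The
coordinates of the errors are independent $N(0,\sigma^2)$ variables, independent of
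the $\xi_l$, and $\sigma>0$ is known.
\item[(A.3)] Sampling. The times do not depend on $N$. The $\xi_l$ are independent
draws from an unknown distribution $G$ on $\X$ with infinite support.
\end{itemize}

An \emph{exact correction} at $\beta$ is a function $h^\star$ on $\R^m$, not almost
everywhere zero, such that $h^\star(\Phi_\beta(\xi)+\epsilon)$ has finite variance and
mean zero for every $\xi\in\X$. It may depend on $\beta$ but not on $\xi$.

A constant estimator is perfect at one parameter value, so lower bounds at a point
must refer to nearby values. Let $\mathcal G$ be the set of distributions on $\X$
whose density lies between $1/2$ and $3/2$ times the uniform density. The
\emph{resolution} $\rho_N(\beta)$ is the supremum of $|\beta'-\beta|$ over those
$\beta'\in\Theta$ for which there are $G,G'\in\mathcal G$ such that the laws of the
data under $(\beta,G)$ and $(\beta',G')$ have total variation distance below $1/2$.
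Under one of these two laws, any estimator has error at least $|\beta'-\beta|/2$ with
probability at least $1/4$.

Put $r_j=1/f_\beta'(a_j)$. These are the residues of $1/f_\beta$, and $\sum r_j=0$.
Call $\beta$ \emph{resonant} if all ratios $r_j/r_k$ are rational. For $q\ge3$, call
$\beta$ \emph{typical} if for each $\varepsilon>0$ there is $c>0$ such that
\begin{equation}\label{dio}
|\nu_1r_1+\dots+\nu_{q-1}r_{q-1}|\ge c|\nu|^{-(q-2)-\varepsilon}
\qquad\text{for all }\nu\in\Z^{q-1}\setminus\{0\}.
\end{equation}
This does not depend on how the roots are labelled.

The map $\beta\mapsto(r_1,\dots,r_{q-1})$ is a submersion. Indeed,
$\sum r_j/(x-a_j)$ is the reciprocal of a polynomial exactly when $\sum r_ja_j^k=0$
for $0\le k\le q-2$, and the equations with $k\ge1$ have a Jacobian of full rank in
the $a_j$, by Vandermonde's formula. Resonant parameters are therefore dense. For
$q\ge3$ they have measure zero, and almost every parameter is typical by the
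Borel--Cantelli lemma.

\subsection{Estimation Algorithm}

We correct every monomial in the data from one replicate. Let $D$ be the length of
$Y_l$. For a multi-index $\alpha$, the Hermite polynomial
$H_\alpha(y)=E(y+\ii\epsilon)^\alpha$ satisfies $EH_\alpha(z+\epsilon)=z^\alpha$. Put
$\bar H_\alpha=N^{-1}\sum_lH_\alpha(Y_l)$. Let $(\widehat\beta,\widehat G)$ be any
measurable minimizer of
\begin{equation}\label{est}
\sum_\alpha\frac1{(\alpha!)^2}
\Big\{\bar H_\alpha-\int\Phi_{\beta'}(\xi)^\alpha\,dG'(\xi)\Big\}^2
\end{equation}
over $\beta'\in\Theta$ and all distributions $G'$ on $\X$. The series converges
uniformly, so the minimum is attained. There is no bandwidth or truncation level. For
fixed $\beta'$ the problem is a convex least squares fit. Unlike BCLS, the method
requires a search over $\beta'$.

\begin{theorem}\label{one}
Assume (A.1)--(A.3), and let $\beta$ be an interior point of $\Theta$. Then
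$\widehat\beta$ is consistent, and the following hold.
\begin{itemize}
\item[I] These three statements are equivalent: $\beta$ is resonant; an exact
correction exists at $\beta$; $\rho_N(\beta)=O(N^{-1/2})$. If they hold, then
$\widehat\beta-\beta=O_P(N^{-1/2})$. If they fail, then
$N^{1/2}\rho_N(\beta)\to\infty$.
\item[II] Let $q\ge3$ and let $\beta$ be typical. Put $\gamma_3=1/3$, and
$\gamma_q=(q-2)/(q-1)$ for $q\ge4$. For every $\varepsilon>0$ and all large $N$,
\[
N^{-1/2}\exp\{(\log N)^{1/3-\varepsilon}\}\le\rho_N(\beta)\le
N^{-1/2}\exp\{(\log N)^{\gamma_q+\varepsilon}\}.
\]
The upper bound also holds for $|\widehat\beta-\beta|$ with probability tending to one.
\item[III] Let $q\ge3$, let $a>0$, and let $O\subset\Theta$ be open and nonempty. For
all large $N$, every estimator has error at least $N^{-a}$ with probability at least
$1/4$ under some parameter in $O$ and some $G\in\mathcal G$. Moreover, on a dense
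$G_\delta$ set of parameters, $\limsup_NN^a\rho_N=\infty$ for every $a>0$.
\end{itemize}
\end{theorem}

The second theorem concerns systems, and lets the design grow slowly.

\begin{theorem}\label{two}
Let $dx/dt=f_\beta(x)=\sum_k\beta_kh_k(x)$ on $\R^n$, where the $h_k$ are polynomial
vector fields of degree at most $q$ and $q\ge2$. Let $\Theta$ be a closed ball, let
$\X\subset\R^n$ be compact, and assume (A.2). Suppose that:
\begin{itemize}
\item at the true $\beta\in\Theta$, the homogeneous part of degree $q$ of $f_\beta$
has no root in $\C^n\setminus\{0\}$;
\item the $\xi_l\in\X$ are nonrandom, and
$N^{-1}\sum_l|f_{\beta'}(\xi_l)-f_\beta(\xi_l)|^2\ge\kappa|\beta'-\beta|^2$ for all
$\beta'$ and a fixed $\kappa>0$;
\item $m=\lceil\log\log N\rceil+1$ and $t_i=(i-1)d$, where $d\ge1/\log N$ and
$t_m\to0$.
\end{itemize}
Then $|\widehat\beta-\beta|\le N^{-1/2+C/\log(1/t_m)}$ with probability tending to
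one. This holds uniformly over compact sets of such $\beta$ and over such initial
states.
\end{theorem}

\section{Example: Logistic and Bistable Growth}

For the logistic equation $dx/dt=x(a-bx)$ we have $r_1=-r_2$, so every parameter is
resonant. An exact correction is
\[
h^\star(y)=ay_2+b(e^{at_2}-1)y_1y_2-ae^{at_2}y_1 .
\]

The next model is the cubic $dx/dt=\lambda(x-a_1)(x-a_2)(a_3-x)$ with $a_1<a_2<a_3$.
It describes growth with an Allee threshold. It is also the voltage equation of the
FitzHugh--Nagumo system, in its bistable range, with the recovery variable held fixed.
The rate is governed by the position of the threshold,
$\vartheta=(a_2-a_1)/(a_3-a_1)$.

If $\vartheta$ is rational, the rate is $N^{-1/2}$. If $\vartheta$ is irrational,
there is no exact correction, however many fixed times are used. If $\vartheta$ has
irrationality exponent two, as almost all numbers do, the rate is
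$N^{-1/2}\exp\{(\log N)^{1/3+o(1)}\}$. Two observation times already attain the
exponent $1/3$, and no fixed number of times improves it.

\section{Example 2: Systems of Interacting Species}

Consider the Lotka--Volterra system $dx_i/dt=x_i(b_i-\sum_jc_{ij}x_j)$, $i\le n$. If
$x\ne0$ is a complex root of the quadratic part, then the principal submatrix of
$(c_{ij})$ indexed by the nonzero coordinates of $x$ is singular. So the first
condition of Theorem \ref{two} holds whenever all principal minors are nonzero.

With informative initial states, the rate $N^{-1/2+o(1)}$ is then available for
spacings as large as $d=o(1/\log\log N)$. For comparison, the $O(d^2)$ error bound of
the trapezoid rule reaches $N^{-1/2}$ only when $d=O(N^{-1/4})$. Since the initial
states are nonrandom, the replicates may be consecutive blocks of a single bounded
trajectory. No ergodicity is needed.

\section{Discussion}

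Under sparse sampling, a bias correction depends on the flow as a whole and not only
on the terms of the equation. The relation between two successive states is
multivalued in the complex domain. At a resonant parameter its branches close up into
an algebraic curve, whose equation is the correction. At any other parameter the
branches accumulate, and no nonzero entire function vanishes on all of them. An
approximate correction has to handle only finitely many branches. Its cost depends on
how close together they lie, which is where arithmetic enters.

The results have several limits. They are asymptotic, and the constants in parts I and
II are not uniform in $\beta$, as part III shows they cannot be. The error variance is
assumed known, and we make no claim about the cost of minimizing (\ref{est}). For
$q\ge4$ the two exponents in part II differ. We do not claim that $\log\log N$ is the
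slowest possible growth in Theorem \ref{two}; part III shows only that no fixed design
suffices. Finally, the leading part of the full FitzHugh--Nagumo system has nonzero
roots, so that system is not covered.

\section{Appendix}

The letters $c$ and $C$ denote positive constants that do not depend on $N$, and $N$ is
large. We use four standard results.
\begin{itemize}
\item \emph{Bernstein's theorem.} A function that is holomorphic and bounded by one on
a fixed complex neighborhood of a real box is within $Ce^{-ck}$, on the box, of a
polynomial of degree $k$ with coefficients at most $e^{Ck}$.
\item \emph{The two constants theorem.} Let $F$ be holomorphic with $|F|\le M$ on a
fixed plane domain or chain of discs. Let $K_1$ be a closed segment or disc in it, and
$K_2$ a compact subset. Then $\sup_{K_2}|F|\le M^{1-\gamma}\sup_{K_1}|F|^\gamma$, with
$\gamma>0$ independent of $F$. Since $|F'|\le CM$ on $K_1$, the supremum on a segment
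may be replaced by the $L^1$ norm, at the cost of a constant and a smaller $\gamma$.
\item \emph{H\"ormander's theorem} \cite[Theorem 4.4.2]{Hor}. Let $\varphi$ be
plurisubharmonic (psh) on a pseudoconvex open set in $\C^D$, and let $F$ be a
$\bar\partial$-closed $(0,1)$-form. There is a solution of $\bar\partial R=F$ with
$\int|R|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\varphi}$, provided the right side
is finite.
\item \emph{Sadullaev's theorem} \cite{Sad}. Let $K_1$ and $K_2$ be compact subsets of
an irreducible algebraic curve in $\C^D$, and let $K_1$ have nonempty interior in the
curve. Then $\sup_{K_2}|P|\le e^{C\deg P}\sup_{K_1}|P|$ for all polynomials $P$.
\end{itemize}

\subsection*{Proof of Theorem \ref{one}}

We begin with three lemmas, one for the upper bounds and two for the lower bounds.

\paragraph{Reduction of the upper bounds.}
Identify a measure on $\R^D$ with its sequence of moments, and let $\|\cdot\|_*$ be
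the norm whose square appears in (\ref{est}). For a polynomial
$P=\sum c_\alpha z^\alpha$ put $\|P\|^2=\sum|\alpha!\,c_\alpha|^2$. Then
$|\int P\,d(\mu'-\mu)|\le\|P\|\,\|\mu'-\mu\|_*$.

Let $\mu$ be the image of $G$ under $\Phi_\beta$. Jensen's inequality gives
$EH_\alpha(Y_l)^2\le C^{|\alpha|}\alpha!$, and hence
\begin{equation}\label{var}
E\|\bar H-\mu\|_*^2\le e^{CD}/N .
\end{equation}
So the image $\mu'$ of $\widehat G$ under $\Phi_{\widehat\beta}$ satisfies
$\|\mu'-\mu\|_*=O_P(N^{-1/2})$. Likewise, any pair in the definition of $\rho_N$ has
$\|\mu'-\mu\|_*\le CN^{-1/2}$, since otherwise (\ref{var}) gives a test with both
error probabilities at most $1/4$. It therefore suffices to bound
$\delta=|\beta'-\beta|>0$ when $\mu'$ is carried by $\Phi_{\beta'}(\X)$ and
$\|\mu'-\mu\|_*\le\eta$, with $\eta$ an arbitrary fixed multiple of $N^{-1/2}$.

Put $e_N=\exp(-c\log N/\log\log N)$. Apply Bernstein's theorem with $k$ a small
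multiple of $\log N/\log\log N$. For any $F$ as in that theorem, and any
$\eta\le N^{-1/3}$,
\begin{equation}\label{crude}
\Big|\int F\,d(\mu'-\mu)\Big|\le Ce^{-ck}+e^{Ck\log k}\eta\le e_N .
\end{equation}
Only the first two coordinates are needed for the upper bounds. Define
\[
S_\beta(x,y)=\int_x^y\frac{dz}{f_\beta(z)}-t_2 .
\]
This function vanishes on the arc $\mathcal C\subset I^2$ formed by the first two
coordinates of $\Phi_\beta(\X)$.

\begin{lemma}\label{red}
We have $\delta\le Ce_N$. Suppose that $P$ is a real function on $I^2$, bounded with
its first two derivatives by $M\ge2$, where $Me_N\to0$. Suppose also that
$|P|\le M/N$ and $|\partial_yP|\ge1$ on $\mathcal C$. Then there is a polynomial $Q$
of degree $k\le C\log M$, with coefficients at most $e^{Ck}$, such that
\[
\delta\le C\Big|\int PQ\,d(\mu'-\mu)\Big|+CM/N .
\]
\end{lemma}

\begin{proof}
The function $g=(S_\beta-S_{\beta'})/\delta$ is holomorphic and uniformly bounded near
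$I^2$. We first show that $\int g^2d\mu\ge c$. Along a solution with parameter $\beta$,
\[
g=\int_0^{t_2}\frac{p}{f_{\beta'}}(x(t))\,dt,\qquad p=(f_{\beta'}-f_\beta)/\delta,
\]
and $p$ has a coefficient vector of length one. By compactness, it suffices to show
that for no $\beta'\in\Theta$ and no such polynomial $p$ does this integral vanish on
the support of $G$.

If it did, it would vanish for all $\xi\in\X$, by analyticity. Differentiation along
the solution shows that $(p/f_{\beta'})(x(t))$ has period $t_2$, first on an interval
and then on the whole real line. Since $x(t)$ is strictly monotone, the rational
function $p/f_{\beta'}$ takes one value infinitely often. It is therefore constant,
and the constant must be zero, a contradiction. The bound is uniform over
$G\in\mathcal G$, by comparison with the uniform distribution.

Now (\ref{crude}) gives $\int g^2d\mu'\ge c$. We have $S_\beta=0$ on the support of
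$\mu$ and $S_\beta=\delta g$ on the support of $\mu'$. Applying (\ref{crude}) to
$S_\beta g$ gives $\delta\le Ce_N$.

Next compare the points $(\xi,y)$ and $(\xi,y')$ produced by $\beta$ and $\beta'$. The
mean value theorem gives $y'-y=\delta g(\xi,y')f_\beta(\tilde y)$ with
$\tilde y\in I$. After changing the sign of $P$ if necessary,
\[
P(\xi,y')=\delta\,g(\xi,y')\,w(\xi)+O(M\delta^2+M/N),\qquad c\le w\le CM .
\]
Choose $Q$ within $c_1/M$ of $g$ on $I^2$, with $c_1$ small. Since $M\delta\to0$, we
obtain $\int PQ\,d\mu'\ge c\delta-CM/N$. Also $|\int PQ\,d\mu|\le CM/N$.
\end{proof}

The first assertion of the lemma proves that $\widehat\beta$ is consistent.

\paragraph{Reduction of the lower bounds.}
Let $\mathcal E$ be the space of entire functions on $\C^m$, real on $\R^m$, with
finite norm $\|P\|_{\mathcal E}=\sup|P(z)|e^{-|z|^2/\sigma^2}$. Let $G_0$ be the
uniform distribution on $\X$, and let $\|\cdot\|_1$ be the norm of $L^1(G_0)$.

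\begin{lemma}\label{dual}
There is $c_0>0$ with the following property. Suppose that whenever
$\|P\|_{\mathcal E}\le1$,
\begin{equation}\label{dom}
\sup_\X|P\circ\Phi_{\beta'}-P\circ\Phi_\beta|
\le\tfrac14\|P\circ\Phi_\beta\|_1+c_0N^{-1/2}.
\end{equation}
Then $\beta'$ is admissible in the definition of $\rho_N(\beta)$.
\end{lemma}

\begin{proof}
Apply the Hahn--Banach theorem in $L^1(G_0)\oplus\mathcal E$. It gives a function $w$
with $|w|\le1/4$ such that
\[
\Big|\int P\circ\Phi_{\beta'}\,dG_0-\int P\circ\Phi_\beta\,(1+w)\,dG_0\Big|
\le c_0N^{-1/2}\|P\|_{\mathcal E}.
\]
Taking $P=1$ shows that $|\int w\,dG_0|\le c_0N^{-1/2}$. Put $G'=G_0$ and
$dG=(1+w-\int w\,dG_0)\,dG_0$. Both lie in $\mathcal G$. Their images satisfy
$|\int P\,d(\mu'-\mu)|\le Cc_0N^{-1/2}\|P\|_{\mathcal E}$.

Let $\phi$ be the error density, let $p=\mu*\phi$ and $p'=\mu'*\phi$, and let $z_0$ be
the mean of $\mu$. Jensen's inequality gives $p\ge c\,\phi(\cdot-z_0)$. Hence
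\[
\chi^2(p',p)\le C\sup\Big\{\Big|\int F\,(p'-p)\Big|^2:\
\int F^2\phi(\cdot-z_0)\le1\Big\}.
\]
For such $F$, the function $P(z)=\int F(y)\phi(y-z)\,dy$ is entire. The
Cauchy--Schwarz inequality gives $|P(z)|\le e^{|z-z_0|^2/2\sigma^2}$, so
$\|P\|_{\mathcal E}\le C$. Thus $\chi^2\le Cc_0^2/N$. For $N$ replicates the total
variation distance is at most $\frac12\{(1+\chi^2)^N-1\}^{1/2}$, which is below $1/2$
if $c_0$ is small.
\end{proof}

Define
\[
\Xi(\lambda)=\sup\Big\{\sup_\X|(\nabla P)\circ\Phi_\beta|:\
\|P\|_{\mathcal E}\le1,\ \|P\circ\Phi_\beta\|_1\le\lambda\Big\}.
\]
The left side of (\ref{dom}) is always at most $C\delta$. If
$\|P\circ\Phi_\beta\|_1\le N^{-1/4}$, it is at most
$C\delta\,\Xi(N^{-1/4})+C\delta^2$. Therefore
\begin{equation}\label{low}
\rho_N(\beta)\ge c\min\big\{N^{-1/4},\ N^{-1/2}/\Xi(N^{-1/4})\big\}.
\end{equation}

\paragraph{Continuation in complex time.}
Let $q\ge3$, and let $x(t)$ be the solution that starts at the midpoint of $\X$. It
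exists for all real $t$ and joins two consecutive roots, whose residues have opposite
signs. Label the roots so that $a_1$ is one of these two and $r_2$ has the sign of
$r_1$.

If $\beta$ is not resonant, we can also make $r_1/r_2$ irrational. Otherwise the
residues of each sign would be commensurable, and $\sum r_j=0$ would make all of them
commensurable. We may suppose that $x(t)\to a_1$ as $t\to+\infty$. Reversing time only
negates the $t_i$, and the next lemma uses only that they are distinct. For small
$s\in\C$ and $w\in\C^m$ put
\[
\bx^w(s)=\big(x(s+t_1+w_1),\dots,x(s+t_m+w_m)\big).
\]
Let $\mathbf e_i$ be the $i$th coordinate vector.

\begin{lemma}\label{cont}
There are $b\in(0,1/4)$ and, for each $i\le m$, a path $\Gamma_i$ from $0$ to a real
point $s_i$, with the following properties. For $|w|\le b$, the function $\bx^w$
continues along $\Gamma_i$, through discs of radius $3b$, to a function $\by^w$
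holomorphic for $\re s>s_i-1$. These continuations are uniformly bounded. If
$\nu,\nu'\in\Z$, $\omega=2\pi\ii(\nu r_1-\nu'r_2)$ and
$|w+\omega\mathbf e_i|\le b$, then
\begin{equation}\label{shift}
\by^w(s+2\pi\ii\nu r_1)=\by^{w+\omega\mathbf e_i}(s).
\end{equation}
The same $b$ and paths serve for all parameters near $\beta$.
\end{lemma}

\begin{proof}
Put $\tau(z)=\sum r_j\log|z-a_j|$. Along a nonconstant solution in complex time $s$,
the difference $\tau-\re s$ is constant. Also $\tau\to0$ at infinity and
$|\tau|\to\infty$ at the roots. So the sets $\{c\le|\tau|\le C\}$ are compact and
contain no root. By the monodromy theorem, a solution through a point with $\tau\ne0$
extends to the whole half-plane of times on which $\tau$ keeps its sign. In
particular, if $\tau(x(t^*))=0$, then $x$ extends to each of the half-planes
$\re t>t^*$ and $\re t<t^*$.

Near $a_j$, the function $\exp(r_j^{-1}\int dz/f_\beta)$ is a local coordinate in
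which solutions have the form $Ce^{s/r_j}$. So a solution on a right half-plane that
tends to $a_j$ has period $2\pi\ii r_j$.

Let $d$ be the least gap between the $t_l$. Choose a path in the complement of the
roots from $x(t^*)$ to a point very close to the attracting root $a_2$. Move each of
its points with $|\tau|>d/2$ along the real-time flow until $|\tau|=d/2$. The new path
$\zeta$ starts at $x(t^*)$, lies in $\{|\tau|\le d/2\}$, and ends at a point with
$\tau=d/2$ whose forward trajectory tends to $a_2$.

We build $\Gamma_i$ in four pieces.
\begin{enumerate}
\item Follow the real axis to $s^*=t^*-t_i$.
\item Follow $s=s^*+\int d\zeta/f_\beta(\zeta)$. Coordinate $i$ traces $\zeta$. This
piece stays in the strip $|\re s-s^*|<d$, where the other coordinates are single
valued.
\item Return vertically to the real axis. The other coordinates are now the original
ones, and coordinate $i$ is a solution on a right half-plane that tends to $a_2$.
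\item Move right until $\tau\ge3$ in every coordinate.
\end{enumerate}
At the end, coordinate $i$ has period $2\pi\ii r_2$ and the others have period
$2\pi\ii r_1$. This gives (\ref{shift}). The remaining assertions follow because the
paths are compact, the set $\{\tau\ge1\}$ is bounded, basins of attraction are open,
and solutions depend analytically on the parameter.
\end{proof}

For an entire function $P$, write $[P]_w=\sup_{|s|\le b}|P(\bx^w(s))|$.

\subsection*{I\ \ Exact corrections and the parametric rate}

Suppose that $\beta$ is resonant, say $r_j=n_j/\lambda$ with integers $n_j$. Write
$\prod(z-a_j)^{n_j}=W_1(z)/W_2(z)$, with polynomials that have no roots in $I$. On
$I^2$,
\[
P(x,y):=W_1(y)W_2(x)-e^{\lambda t_2}W_1(x)W_2(y)
=e^{\lambda t_2}W_1(x)W_2(y)\,(e^{\lambda S_\beta}-1).
\]
So $P=0$ and $\partial_yP\ne0$ on $\mathcal C$. Replacing each monomial of $P$ by
$H_\alpha$ gives an exact correction. Lemma \ref{red} applies to a multiple of $P$
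with $M$ constant. Then $\|PQ\|\le C$, and so $\delta\le C\eta$.

Now suppose that $\beta$ is not resonant, so that $q\ge3$. We claim that an entire
function $P$ which vanishes on $\Phi_\beta(\X)$ is identically zero. We have
$[P]_0=0$. Continue along $\Gamma_i$, apply (\ref{shift}), and continue back. This
gives $[P]_{\omega\mathbf e_i}=0$ for all $\omega$ as in Lemma \ref{cont} with
$|\omega|\le b$. Since $r_1/r_2$ is irrational, these $\omega$ accumulate at zero.
Differentiating in $\omega$ shows that $\partial_iP$ vanishes on the curve. This holds
for every $i$ and can be repeated, so all derivatives of $P$ vanish there. The claim
follows.

If $h^\star$ were an exact correction, $P(z)=Eh^\star(z+\epsilon)$ would be entire and
would vanish on the curve. Then $P=0$, so $h^\star=0$ almost everywhere, a
contradiction. Finally, the claim and Montel's theorem give $\Xi(\lambda)\to0$ as
$\lambda\to0$. By (\ref{low}), $N^{1/2}\rho_N(\beta)\to\infty$.

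\subsection*{II\ \ The rate at typical parameters}

We may assume that $\varepsilon$ is small.

\paragraph{Lower bound.}
Let $\|P\|_{\mathcal E}\le1$ and $\|P\circ\Phi_\beta\|_1\le N^{-1/4}$. The two
constants theorem along $\Gamma_i$ gives $|P\circ\by^0|\le CN^{-c}$ on
$|s-s_i|\le b$. The function $P\circ\by^0$ is bounded on the half-plane
$\re s>s_i-1$. The Green function of this half-plane with pole $s_i$ is
$\log(|s-s_i+2|/|s-s_i|)$. It is at least $c/\nu^2$ on the disc of radius $b$ about
$s_i+2\pi\ii\nu r_1$, for $\nu\ge1$. The maximum principle, (\ref{shift}) and the two
constants theorem back along $\Gamma_i$ now give
\[
[P]_{\omega\mathbf e_i}\le CN^{-c/\nu^2}
\qquad\text{if }\omega=2\pi\ii(\nu r_1-\nu'r_2),\ |\omega|\le b .
\]

Let $T=(\log N)^{1/3-\varepsilon/2}$. By equidistribution, at least $cT$ values of
$\nu\le T$ give $|\omega|\le b/8$ for some $\nu'$. By (\ref{dio}), these points
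$\omega$ are at least $T^{-C}$ apart. Fix $|s|\le b$. The function
$F(z)=P(\bx^{z\mathbf e_i}(s))$ is bounded for $|z|\le b$. Lagrange interpolation at
these points, with Hermite's formula for the remainder, gives
\[
\sup_{|z|\le b/8}|F|\le e^{CT\log T}N^{-c/T^2}+C(2/7)^{cT}\le e^{-c'T}.
\]
Cauchy's estimate for $F'(0)$ yields $[\partial_iP]_0\le Ce^{-c'T}$. The two constants
theorem extends this to the whole curve $\Phi_\beta(\X)$, with a smaller $c'$. Thus
$\Xi(N^{-1/4})\le e^{-cT}$, and (\ref{low}) proves the lower bound.

\paragraph{Upper bound.}
We construct the function $P$ required by Lemma \ref{red}. Put
\[
A=\lceil4\log N\rceil,\qquad
T=\begin{cases}A^{1/3},&q=3,\\ A^{1/(q-1)},&q\ge4,\end{cases}\qquad
B=T^{q-2}A^{\varepsilon/2}=A^{\gamma_q+\varepsilon/2}.
\]
Let $\Omega=\{(x,y)\in\C^2:|x|,|y|<4A,\ f_\beta(x)f_\beta(y)\ne0\}$. This is a product
of plane domains, so it is pseudoconvex. If $q=3$, relabel the roots so that $a_3$ is
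the middle one. Define
\[
u_j=\log\frac{(y-a_j)(x-a_q)}{(y-a_q)(x-a_j)}\quad(j<q),\qquad
S=\sum_{j<q}r_ju_j-t_2 .
\]
The branches of the vector $u$ differ by elements of $2\pi\ii\Z^{q-1}$. The principal
branch is real on $I^2$, where it gives $S=S_\beta$. The functions $\re u$ and $\re S$
are single valued. Below, $\Delta$, $\nabla$ and primes on $u$, $S$, $x$ and $y$ refer
to the parameter of an arbitrary complex line.

\medskip\noindent\emph{Step 1: a depth function.}
We construct a smooth function $\psi(x,y,u)\ge0$, defined on every branch over
$\Omega\cap\{|\re S|<1\}$, with these properties:
\begin{equation}\label{psi}
\begin{gathered}
\Delta\psi\le BT^{-1}|u'|^2;\qquad
\psi=0\ \text{ if }|S|<1\text{ and }|u|\ge CT;\\
\psi\ge A\ \text{ if $u$ lies in a fixed bounded set.}
\end{gathered}
\end{equation}
Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1/2]$ and
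zero on $[3/4,\infty)$. For $q\ge4$ take $\psi=A\chi(|u|/T)$. Then
$\Delta\psi\le CAT^{-2}|u'|^2$, and $CA/T\le B$.

For $q=3$ a finer choice gives the exponent $1/3$. Put $v=\re u_1$ and
\[
U=1+\log(1+|x|^2)+\log(1+|y|^2)+(\re S)^2 .
\]
Then $\Delta U\ge0$. We claim that $\Delta U\ge c|u_1'|^2$ on the set
$\{|v|\le1,\ |\re S|\le1\}$.

To see this, take the closure of the set in the product of two Riemann spheres. Recall
that $\re S=\tau(y)-\tau(x)-t_2$. If one coordinate tends to a root, the other must
tend to a root whose residue has the same sign. The points $(a_1,a_2)$ and $(a_2,a_1)$
are excluded, because $|v|\to\infty$ there. Near each point $(a_j,a_j)$, the form
$du_1$ differs from a constant multiple of $dS$ by a holomorphic form. At all other
points of the closure, including those at infinity, $du_1$ is holomorphic. Compactness
gives
\[
|u_1'|^2\le C\Big\{\frac{|x'|^2}{(1+|x|^2)^2}+\frac{|y'|^2}{(1+|y|^2)^2}+|S'|^2\Big\}
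\le C\Delta U,
\]
as claimed.

Let $\theta\ge0$ be smooth and even, with $\theta(v)=|v|+\log|v|$ for $|v|\ge1$. For a
large constant $C_1$ put
\[
V=\theta(v)+L-C_1U^2,\qquad L=2C_1\sup U^2\asymp(\log A)^2,
\]
where the supremum is over $\Omega\cap\{|\re S|<1\}$. Then $V\ge L/2$, and the claim
gives
\begin{equation}\label{V}
\Delta V\le-\frac{|u_1'|^2}{1+v^2}-|\nabla U|^2 .
\end{equation}
Put $p=2-\varepsilon$, $E=L^4+|u_1|^2$ and $\Lambda=E^{-p/2}$. As a function on the
$u_1$-plane, $\Lambda$ has gradient $-pu_1\Lambda/E$ and Laplacian at most
$p^2\Lambda/E$. Therefore
\begin{align*}
\frac{\Delta(V\Lambda)}{\Lambda}
&\le\frac{p^2V-2pv\theta'(v)}{E}|u_1'|^2+C\sqrt{L/E}\,|\nabla U|\,|u_1'|+\Delta V\\
&\le\Big\{\frac{CL-c|v|}{E}-\frac1{1+v^2}\Big\}|u_1'|^2\le0 .
\end{align*}
The second line uses $p<2$, and absorbs the middle term by (\ref{V}). For the last
inequality, the first fraction is positive only if $|v|\le C'L$, and it is then at
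most $CL^{-3}$.

Now put $\Lambda_1=\Lambda\,\chi(|u_1|/T)^2$ and $\psi=AL^{2p}V\Lambda_1$. On the
annulus $T/2\le|u_1|\le T$ we have $V\le CT$. There the gradient of $\Lambda_1$ in
$u_1$ is at most $CT^{-p/2-1}\Lambda_1^{1/2}$, and its Laplacian is at most
$CT^{-p-2}$. The term containing $\nabla U$ is again absorbed by (\ref{V}). So
everywhere
\[
\Delta\psi\le CAL^{2p}T^{-p-1}|u_1'|^2\le BT^{-1}|u'|^2,
\]
because $AT^{-p}=A^{1/3+\varepsilon/3}$. If $|S|<1$ and $|u_1|\le T$, then
$|u|\le CT$. If $u$ is bounded, then $\psi\ge AL/4\ge A$. This proves (\ref{psi}).

\medskip\noindent\emph{Step 2: a weight.}
Define a psh function on $\Omega$ by
\[
\varphi_0=C_2\Big\{\sqrt{1+(B\re S)^2}+B\big(\sqrt{T^2+|\re u|^2}-T\big)\Big\}
+C_3B\log|f_\beta(x)f_\beta(y)| .
\]
Where $|B\re S|\le1$ and $|\re u|\le CT$, it satisfies
\begin{equation}\label{curv}
\Delta\varphi_0\ge cC_2\big(B^2|S'|^2+BT^{-1}|u'|^2\big).
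\end{equation}
Take $C_2$ large, and then $C_3$ large enough to cancel the logarithmic growth of the
first term at the roots. Then $\varphi_0\le CB\log A$ on $\Omega$, and
$|\varphi_0|\le CB$ on a fixed complex neighborhood of $I^2$.

The function $k(z)=\chi(|z|)\log|z|$ on $\C$ is nonpositive and has Laplacian at least
$-C$. Put
\[
\varphi=\varphi_0+\sum_{\text{branches}}\max\{k(BS),-\psi\},
\]
where a term is zero if $|BS|\ge3/4$. Each term is supported in
$\{|BS|\le3/4,\ |u|\le CT\}$. If two branches lay in this set over one point, their
difference would give $0<|\nu|\le CT$ with $|\sum\nu_jr_j|\le1/B$. This contradicts
(\ref{dio}). So locally either $\varphi=\varphi_0$ or
$\varphi=\max\{\varphi_0+k(BS),\varphi_0-\psi\}$. Both entries of the maximum are psh,
by (\ref{psi}) and (\ref{curv}).

Thus $\varphi$ is psh and $\varphi\le CB\log A$. Near $I^2$, the principal branch
satisfies
\begin{equation}\label{near}
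\varphi=\max\{\log|BS|,-\psi\}+O(B),\quad\psi\ge A,\qquad\text{if }|BS|\le1/2 .
\end{equation}

\medskip\noindent\emph{Step 3: the approximate correction.}
Fix $z^0\in\mathcal C$. Put $\chi_0=\chi(C_4B|z-z^0|)$, with $C_4$ so large that
$|BS|\le1/2$ on its support. Solve $\bar\partial R=S\,\bar\partial\chi_0$ on $\Omega$
with the weight $3\varphi+6\log|z-z^0|$. By (\ref{near}) and the local integrability
of $|S|^{-1}$, H\"ormander's theorem gives
\begin{equation}\label{L2}
\int_\Omega|R|^2e^{-3\varphi}|z-z^0|^{-6}(1+|z|^2)^{-2}\le e^{CB}.
\end{equation}
The holomorphic function $P_0=\chi_0S-R$ has three properties.
\begin{itemize}
\item Near $z^0$ the function $R$ is holomorphic, and (\ref{L2}) forces it to vanish
to second order. So $\partial_yP_0(z^0)=\partial_yS(z^0)$, which is bounded away from
zero.
\item We have $\int_\Omega|P_0|^2\le e^{CB\log A}$. So $P_0$ extends across the
deleted lines, and $|P_0|\le M_0:=e^{CB\log A}$ on the bidisc of radius $2A$.
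\item About any point of $\mathcal C$, take the polydisc with radii $c$ and
$e^{-A}/B$ in the coordinates $(x,S)$. On it, $e^{3\varphi}\le e^{CB-3A}$. So the mean
of $|P_0|^2$ over it is at most $e^{CB-A}$, and $|P_0|\le M_0/N$ on $\mathcal C$.
\end{itemize}

The first two properties give $|\partial_yP_0|\ge c$ within distance $c/M_0$ of $z^0$.
Cover $\mathcal C$ by at most $CM_0$ such neighborhoods, and let $P_l$ be the
corresponding functions. Put
\[
P(z)=C\,\partial_y\sum_lP_l(z)\overline{P_l(\bar z)} .
\]
This function is real on $I^2$ and bounded by $M=e^{CB\log A}$ on the bidisc of radius
$A$. On $\mathcal C$ we have $|P|\le M/N$ and
$\partial_yP=2C\sum|\partial_yP_l|^2+O(M/N)\ge1$. Also $Me_N\to0$, because
$\gamma_q+\varepsilon/2<1$. So Lemma \ref{red} applies.

On the same bidisc, $|PQ|\le M_1:=\exp\{CB(\log A)^2\}$. The Taylor coefficients of
$PQ$ are therefore at most $M_1A^{-|\alpha|}$. Its Taylor polynomial of degree $A$ has
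norm at most $(A+1)M_1$, and the remainder on $I^2$ is at most $M_1/N$. Hence
$\delta\le CAM_1\eta$, which proves the upper bound.

\subsection*{III\ \ No uniform polynomial rate}

Fix a resonant interior point $\beta^0$, and label the roots as for Lemma \ref{cont}.
Choose positive integers with $\nu r_1=\nu'r_2$. By the submersion property, there is
a smooth curve $\beta^\lambda$ through $\beta^0$ on which
$2\pi(\nu r_1-\nu'r_2)=\lambda$. We take $\lambda=N^{-a/2}$ and fix an integer
$J\ge2/a$. Constants may depend on $J$ and $\beta^0$. Below, $\bx^w$, $[P]_w$ and
$\Phi$ refer to $\beta^\lambda$, while $\bx_*(s)$ denotes $\bx^0(s)$ at $\beta^0$.

At $\beta^0$, each coordinate of $\bx_*$ is algebraic over the first, by the relation
in part I. So the Zariski closure $\mathcal V$ of $\bx_*$ is an irreducible algebraic
curve. It contains every continuation of $\bx_*$.

Let $\|\tilde P\|_{\mathcal E}\le1$, and let $P$ be its Taylor polynomial of degree
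$k=\lceil4\log N/\log\log N\rceil$. Cauchy's estimate at radius $\sqrt k$ gives
$|\tilde P-P|\le(C/k)^{k/2}\le1/N$ on any fixed ball. In particular, the derivatives
of $P$ up to order $J+1$ are bounded on fixed balls. Put
\[
\mathcal N=\lambda^{J+1}+\max_{|\alpha|\le J}\lambda^{|\alpha|}
\sup_{|s|\le b}|\partial^\alpha P(\bx_*(s))| .
\]
Apply Sadullaev's theorem to each $\partial^\alpha P$, and then Taylor's formula.
Within distance $C\lambda$ of any fixed compact subset of $\mathcal V$,
\begin{equation}\label{tube}
|P|+\lambda|\nabla P|\le e^{Ck}\mathcal N .
\end{equation}

Consider the shifts $w\in\ii\lambda\{0,\dots,J\}^m$. For each $|s|\le b$, the points
$\{\bx^w(s)-\bx_*(s)\}/\lambda$ form a bounded product grid. In each coordinate its
$J+1$ values are at least $c$ apart, since $dx/dt\ne0$. Interpolating the Taylor
polynomial of degree $J$ on this grid gives
\begin{equation}\label{grid}
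\mathcal N\le C\max_w[P]_w+C\lambda^{J+1}.
\end{equation}

By Lemma \ref{cont}, we pass from $w$ to $w+\ii\lambda\mathbf e_i$ by continuing along
$\Gamma_i$, along a vertical segment of bounded length, and back along $\Gamma_i$.
These continuations stay within $C\lambda$ of those of $\bx_*$, so (\ref{tube}) bounds
$P$ on them. Each $w$ is reached from $0$ in at most $mJ$ steps. The two constants
theorem therefore gives
\[
[P]_w\le C(e^{Ck}\mathcal N)^{1-\gamma}\|P\circ\Phi\|_1^\gamma
\]
with a fixed $\gamma>0$. Combined with (\ref{grid}), this yields
$\mathcal N\le e^{Ck}\|P\circ\Phi\|_1+C/N$.

Now let $|\beta'-\beta^\lambda|=\delta\le\lambda$. By (\ref{tube}),
\[
\sup_\X|\tilde P\circ\Phi_{\beta'}-\tilde P\circ\Phi|
\le\frac\delta\lambda\,e^{Ck}\big(\|\tilde P\circ\Phi\|_1+1/N\big)+2/N .
\]
So (\ref{dom}) holds at $\beta^\lambda$ with
$\delta=\lambda e^{-Ck}/4=N^{-a/2-o(1)}$. Resonant points are dense, so we may take
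$\beta^0\in O$. Then $\beta^\lambda$ and $\beta'$ lie in $O$ and $\delta>2N^{-a}$.
This proves the first assertion.

Total variation distance is continuous in $\beta$. So for each $N_0$ and $a$, the set
of interior points with $\rho_N>N^{-a}$ for some $N\ge N_0$ is open. We have just
shown that it is dense. Baire's theorem, applied over all $N_0$ and rational $a>0$,
proves the second assertion. \qed

\subsection*{Proof of Theorem \ref{two}}

Write $\ell=m-1$, $D=nm$ and $z=(z_1,\dots,z_m)$ with $z_i\in\C^n$. Let $\mu$ be the
empirical distribution of the $\Phi_\beta(\xi_l)$, let $\mu'$ be the fitted measure,
and let $\delta=|\widehat\beta-\beta|>0$. The bound (\ref{var}) still holds. With
probability tending to one, $\|\mu'-\mu\|_*\le\eta:=N^{-1/2}(\log N)^C$.

Let $\phi_\beta$ be the time-$d$ flow map, and put
\[
g=\frac{\phi_{\widehat\beta}(z_1)-\phi_\beta(z_1)}{d\delta},\qquad
F=\frac{z_2-\phi_\beta(z_1)}{d}\cdot g,
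\]
with the bilinear dot product. Both are holomorphic for $|z_1|\le cd^{-1/(q-1)}$.
There, Gronwall's inequality gives $|F|\le d^{-C}(1+|z|)$. On bounded sets,
$g=(f_{\widehat\beta}-f_\beta)(z_1)/\delta+O(d)$. So $\int|g|^2d\mu\ge\kappa/2$, and
(\ref{crude}) gives $\int|g|^2d\mu'\ge\kappa/4$. We have $F=0$ on the support of $\mu$
and $F=\delta|g|^2$ on the support of $\mu'$. Hence
\begin{equation}\label{sys}
\delta\le C\Big|\int F\,d(\mu'-\mu)\Big| .
\end{equation}
Since $F$ depends on only $2n$ coordinates, (\ref{crude}) now gives
$\delta\le d^{-C}e_N\le t_m^\ell$.

Let $p_z(t)$ be the polynomial of degree at most $\ell$ with $p_z(t_i)=z_i$. Let
$E(z)$ be the vector of coefficients of the defect $p_z'-f_\beta(p_z)$, as a
polynomial in $t/t_m$. This is a polynomial map of degree at most $q$. Lagrange's
formula and $1/t_m\le e^\ell$ give $|E|+|\nabla E|\le C^\ell(1+|z|)^q$. We need two
further facts.

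\emph{The defect is small near the supports.} Solutions that start in $\X$ are
holomorphic and bounded on a fixed disc of times. By Hermite's formula, interpolation
reproduces them and their derivatives to within $(Ct_m)^\ell$ on $|t|\le t_m$. Since
$\delta\le t_m^\ell$, it follows that $|E|^2\le t_m^\ell$ within distance $t_m^\ell$
of the supports of $\mu$ and $\mu'$.

\emph{A small defect bounds the state.} If $|E(z)|\le1$, then
$|p_z'-f_\beta(p_z)|\le2$ on $|t|\le t_m/2$. Let $t^*$ maximize
$(t_m/2-|t|)^{1/(q-1)}|p_z(t)|$ on this disc. Put $r=t_m/2-|t^*|$ and
$y=|p_z(t^*)|$. Then $|p_z|\le2y$ on the disc of radius $r/2$ about $t^*$, so
$|p_z'(t^*)|\le4y/r$. The assumption on the leading part gives
$|f_\beta(x)|\ge c|x|^q-C$ on $\C^n$. Thus $cy^q\le4y/r+C$, and $ry^{q-1}\le C$. By
the choice of $t^*$,
\[
|z_1|=|p_z(0)|<R_0:=Ct_m^{-1/(q-1)} .
\]

Since $t_m=\ell d$ and $\ell\to\infty$, the function $F$ is holomorphic for
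$|z_1|\le2R_0$. Put
\[
\chi_0=\chi\Big(\frac{|z_1|}{2R_0}\Big),\qquad
j=\Big\lceil\frac{4\log N}{\ell\log(1/t_m)}\Big\rceil,\qquad
\varphi=j\log(t_m^\ell+|E|^2)+(D+2)\log(1+|z|^2).
\]
We have $|E|>1$ on the support of $\bar\partial\chi_0$. So H\"ormander's theorem on
$\C^D$ solves $\bar\partial R=F\,\bar\partial\chi_0$ with
$\int|R|^2e^{-\varphi}(1+|z|^2)^{-2}\le d^{-C}$. The function $P=\chi_0F-R$ is entire.

Consider a ball of radius $t_m^\ell$ about a point of either support. On it
$\chi_0=1$, the function $R$ is holomorphic, and
$e^\varphi(1+|z|^2)^2\le N^{-4+o(1)}$. Its volume is at least
$e^{-C\ell^3}=N^{-o(1)}$. The mean value inequality gives $|P-F|\le1/N$ on both
supports.

Finally put $K=qj+D+4$. Then $\int|P|^2(1+|z|^2)^{-K}\le C^{\ell j}$. For this weight
the monomials are orthogonal, and only those with $|\alpha|<K-D$ have finite norm.
Their squared norms are
\[
\pi^D\alpha!\,(K-D-|\alpha|-1)!/(K-1)!\ \ge\ K^{-K}.
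\]
So $P$ is a polynomial of degree less than $K$. Since $K\le Cj$ and
$\log K\le C\ell$,
\[
\|P\|\le K!\,K^{K/2}C^{\ell j}\le e^{C\ell j}\le N^{C/\log(1/t_m)}.
\]
By (\ref{sys}), $\delta\le C\|P\|\eta+C/N\le N^{-1/2+C/\log(1/t_m)}$. All constants
are uniform over the stated sets of parameters and initial states. \qed

\end{document}
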